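\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\dd{{\mathrm d}}
\def\ee{{\mathrm e}}
\def\MM{{\mathcal M}}

\begin{document}
\title{Linear-space Approximate Near Neighbors by scanning all buckets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avarikioti, Emiris, Psarros and Samaras showed that every Locality Sensitive Hashing (LSH) family yields a data structure for $c$-approximate Near Neighbor search with linear space and sublinear query time, however close $c$ is to $1$. They assign $\log n$-bit keys to the $n$ input points and search a Hamming ball around the key of the query.

We give a simpler proof, with the same exponent $1-\delta$ in the query time. Keys of $(1-\delta)\log n$ bits suffice, and then there are so few buckets that the query can afford to scan all of them. There is no Hamming ball to enumerate, no entropy bound on its volume, and no appeal to the median of a binomial distribution. What remains is one Chernoff bound, which we prove, and the inequalities of Markov and Chebyshev. Their exponents for $\ell_2$ and $\ell_1$ follow in a few lines each.
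\end{abstract}

\section{Introduction}

This note concerns proximity search among $n$ points of high dimension $d$, when memory is limited to the order of the input size. We work with the decision version of the problem, to which Approximate Nearest Neighbor search reduces~\cite{HIM12}. Logarithms are to base $2$.

\begin{dfn}[$(c,r)$-ANN problem]
Fix a metric space $(\MM,\dd_\MM)$ and reals $r>0$, $c>1$. The task is to preprocess a set $P\subseteq\MM$ of $n$ points so as to answer each query $q\in\MM$ either with a point of $P$ within distance $cr$ of $q$, or with ``no''. The answer ``no'' is wrong if some point of $P$ lies within distance $r$ of $q$.
\end{dfn}

Success probabilities refer to a fixed query and to the random choices made in preprocessing. The standard tool is LSH, due to Indyk and Motwani; see~\cite{HIM12}.

\begin{dfn}
Let $1\ge p_1>p_2>0$. A distribution $F$ on functions with domain $\MM$ is $(p_1,p_2,r,cr)$-sensitive if, for $h$ drawn from $F$, the probability that $h(x)=h(y)$ is at least $p_1$ whenever $\dd_\MM(x,y)\le r$, and at most $p_2$ whenever $\dd_\MM(x,y)\ge cr$.
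\end{dfn}

The classical LSH data structure stores polynomially many copies of each point. The near-linear space schemes of~\cite{Pan06,Kap15} have sublinear query time when $c$ is large enough. In Euclidean space, every $c>1$ is covered by the filtering methods of~\cite{ALRW17,Chr17}; a streamlined account of symmetric filters on the sphere is given in~\cite{BCG26}. For a general LSH family, McCauley~\cite{McC24} obtains near-linear space with query exponent $4\log p_1/\log p_2$, which is useful when $p_1$ and $p_2$ are well separated.

The main result of Avarikioti, Emiris, Psarros and Samaras~\cite[Lemma~3]{AEPS16} applies to all $p_1>p_2$. It gives space and preprocessing time $O(dn)$, constant success probability, and query time $O(dn^{1-\delta}+n^{H((1-p_1)/2)})$, where $H$ is the binary entropy function and
\begin{equation}\label{Edelta}
\delta=\frac{(p_1-p_2)^2}{1-p_2}\cdot\frac{\log\ee}{4}.
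\end{equation}
Their algorithm maps $P$ to the cube of dimension $\log n$ and enumerates a Hamming ball around the image of the query. Their proof combines three estimates: the median of a binomial for the near point, a Chernoff bound for the far points, and an entropy bound for the size of the ball.

In this note we shorten the keys until the \emph{whole} cube has $O(n^{1-\delta})$ vertices, and scan it. This removes the ball and its size estimate. Shorter keys let more far points through, but a Chernoff bound with the correct variance makes up for the loss, with room to spare. That room lets us put the acceptance threshold strictly below the expected score of the near point, so Chebyshev's inequality replaces the median.

The ingredients are not new. The map to the cube is that of~\cite{AEPS16}, which builds on~\cite{Cha02,KOR00}. Its authors remark that their $\delta$ is not tight, and that shorter keys still give sublinear query time and save memory. Comparing the query with all bucket labels and opening the promising buckets is the inverted file of practical search~\cite{JDS11}. Related schemes with Gaussian labels on the sphere are analyzed in~\cite{APS20,ABS25}. The tail bound goes back to Okamoto~\cite{Oka58} and Hoeffding~\cite{Hoe63}. Our contribution is the observation that a plain scan already attains the exponent~\eqref{Edelta}, for every LSH family, and the proof that results from it.

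Section~\ref{Sds} proves the theorem and specializes it to the Euclidean and Manhattan metrics. Section~\ref{Simpl}, on which the proof does not depend, examines how the cost of hashing is counted.

\section{Data structures}\label{Sds}

We first recall the keys of~\cite{AEPS16}, written with signs in place of bits. Let $s$ be a random map from hash values to $\{\pm1\}$ such that $\EE[s(z)s(z')]=0$ for $z\ne z'$. For instance, write hash values as bit strings and take $s(z)=(-1)^{\langle u,z\rangle}$ for a uniformly random bit string $u$. Draw $h_1,\dots,h_k$ from $F$ and copies $s_1,\dots,s_k$ of $s$, all independently. The \emph{key} of $x\in\MM$ is
$$
f(x)=\big(s_1(h_1(x)),\dots,s_k(h_k(x))\big)\in\{\pm1\}^k .
$$
For fixed $x$ and $q$, the inner product $\langle f(x),f(q)\rangle$ is a sum of $k$ independent signs, each with mean $\Pr[h(x)=h(q)]$.

Costs are counted as in the proof in~\cite{AEPS16}. A point occupies $O(d)$ words. Computing a distance, or a key with $k\le\lceil\log n\rceil$, costs $O(d)$. The map $f$ can be drawn and stored within the bound $O(dn)$. If one charges $O(d)$ for each $h_i$ separately, preprocessing gains a factor $\log n$, both here and in~\cite{AEPS16}; see Section~\ref{Simpl}.

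\begin{thm}\label{Tmain}
Let $F$ be a $(p_1,p_2,r,cr)$-sensitive family for $(\MM,\dd_\MM)$, and let $\delta$ be as in~\eqref{Edelta}. The $(c,r)$-ANN problem on $n$ points admits a data structure with space $O(dn)$, preprocessing time $O(dn)$ and query time $O(dn^{1-\delta})$, which answers any fixed query correctly with probability at least $0.9$.
\end{thm}

\begin{proof}
Set
$$
k=\lceil(1-\delta)\log n\rceil,\qquad
\tau=p_2+\theta\,(p_1-p_2),\qquad
\theta=\sqrt{\frac{1+p_2}{2(1-\delta)}} .
$$
Since $p_1\le1$ and $\log\ee<2$, we have $2\delta<1-p_2$. Hence $\theta<1$ and $\tau<p_1$.

Store the points of $P$ in an array of $2^k\le2n^{1-\delta}$ buckets, indexed by key. Given $q$, compute the score $\langle v,f(q)\rangle$ of every $v\in\{\pm1\}^k$. This takes total time $O(2^k)$, by extending the partial sums one coordinate at a time. The \emph{candidates} are the points in buckets of score at least $\tau k$. Test them one by one and return the first that is within distance $cr$ of $q$. Answer ``no'' if the candidates run out, or once $\lceil40n^{1-\delta}\rceil$ tests have failed.

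The space and time bounds are immediate. An error is possible only if some $p^*\in P$ is within distance $r$ of $q$. Even then, it requires that $p^*$ is not a candidate, or that at least $40n^{1-\delta}$ points farther than $cr$ are candidates.

First, consider $p^*$. Its score has mean at least $p_1k$ and variance at most $k$. By Chebyshev's inequality, it fails to be a candidate with probability at most $1/(k(p_1-\tau)^2)$. This is at most $1/20$ once $n$ exceeds a constant depending on $p_1,p_2$; for smaller $n$, use brute force.

Second, consider a point farther than $cr$ from $q$, with score $S$. For $\lambda\ge0$, a sign $\xi$ with mean at most $p_2$ satisfies $\EE\,\ee^{\lambda\xi}\le\ee^{\psi(\lambda)}$, where $\psi(\lambda)=\ln(\cosh\lambda+p_2\sinh\lambda)$. We have $\psi(0)=0$, $\psi'(0)=p_2$ and $\psi''=1-(\psi')^2$. As $\psi$ is convex, $\psi'\ge p_2$ on $[0,\infty)$, so $\psi''\le1-p_2^2$ there, and $\psi(\lambda)\le p_2\lambda+(1-p_2^2)\lambda^2/2$. Taking $\lambda=(\tau-p_2)/(1-p_2^2)$ gives
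$$
\Pr[S\ge\tau k]\le\ee^{k(\psi(\lambda)-\lambda\tau)}
\le\exp\Big(-\frac{k\,\theta^2(p_1-p_2)^2}{2(1-p_2^2)}\Big)
\le\exp\Big(-\frac{(p_1-p_2)^2\log n}{4(1-p_2)}\Big)=n^{-\delta}.
$$
So the expected number of far candidates is at most $n^{1-\delta}$. By Markov's inequality, their number reaches $40n^{1-\delta}$ with probability at most $1/40$. The total error probability is at most $1/20+1/40<0.1$.
\end{proof}

\paragraph*{Discussion on parameters.}
Theorem~\ref{Tmain} contains Lemma~3 of~\cite{AEPS16}. The absence of the entropy term simplifies the proof but is not an asymptotic gain: Pinsker's inequality gives $H((1-p_1)/2)\le1-p_1^2(\log\ee)/2\le1-\delta$.

We treated $p_1,p_2$ as constants, but only in the brute force step. If they vary with $n$, omit that step. The same data structure then succeeds with probability at least $1/40$, and all hidden constants are absolute. To see this, it suffices to show that $p^*$ is a candidate with probability at least $1/20$, which follows by the fourth moment method~\cite{Ber97}. The number $X$ of coordinates where $f(p^*)$ and $f(q)$ differ is binomial with parameters $k$ and $a\le(1-p_1)/2$, and $p^*$ is a candidate if $Z=ka-X\ge0$. If $ka<1$, then $\Pr[X=0]=(1-a)^k\ge4^{-ka}>1/4$. Otherwise $\sigma^2=\EE Z^2\ge1/2$ and $\EE Z^4\le\sigma^2+3\sigma^4\le5\sigma^4$. By H\"older's inequality, $\EE Z=0$ and Cauchy--Schwarz,
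$$
\frac{\sigma^2}{5}\le\frac{(\EE Z^2)^3}{\EE Z^4}\le(\EE|Z|)^2=4\,(\EE\max(Z,0))^2\le4\sigma^2\Pr[Z>0].
$$
A constant number of independent copies restores success probability $0.9$.

\subsection{The $\ell_2$ case}

Rescale so that $r=1$. As in~\cite{AEPS16}, we use the family of~\cite{DIIM04} with width $c$:
$$
h(x)=\Big\lfloor\frac{\langle x,v\rangle+t}{c}\Big\rfloor,
$$
where $v$ is a standard Gaussian vector and $t$ is uniform in $[0,c)$. This one family yields both Euclidean exponents of~\cite[Lemmas~4 and~5]{AEPS16}, which are proved there for $c\le2$. The dimension reduction, the grid and the passage to the sphere used there for the second exponent are not needed.

\begin{lem}
For the Euclidean metric, Theorem~\ref{Tmain} applies with $\delta\ge0.05\,(1-1/c)^2$ for every $c>1$. If $c\le2$, then also $\delta\ge0.03\,(c-1)^2$.
\end{lem}

\begin{proof}
Let $g$ be a standard normal variable and $\varphi(w)=\EE\max(1-|g|/w,\,0)$. Points at distance $\eta>0$ collide with probability $\varphi(c/\eta)$, so we may take $p_1=\varphi(c)$ and $p_2=\varphi(1)$. Direct computation gives
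$$
\varphi'(w)=\sqrt{\frac2\pi}\cdot\frac{1-\ee^{-w^2/2}}{w^2},\qquad
\varphi(w)=\Pr[\,|g|\le w\,]-w\varphi'(w),
$$
so $\varphi(1)=0.3687\ldots$ and $\varphi(2)=0.6095\ldots$, and~\eqref{Edelta} yields $\delta\ge0.57\,(p_1-p_2)^2$. For $w\ge1$ we have $\varphi'(w)\ge0.31/w^2$, hence $p_1-p_2\ge0.31\,(1-1/c)$. This proves the first claim. Since $\varphi'$ is decreasing, for $c\le2$ we have $p_1-p_2\ge(\varphi(2)-\varphi(1))(c-1)\ge0.24\,(c-1)$, which proves the second.
\end{proof}

\subsection{The $\ell_1$ case}

Rescale so that $cr=1$. We use the random grid of Rahimi and Recht~\cite{RR07}. Independently for each coordinate $j$, draw $w_j>0$ with density $w\ee^{-w}$ and then $t_j$ uniformly from $[0,w_j)$. Let $h(x)=(\lfloor(x_j+t_j)/w_j\rfloor)_{j=1}^d$. This recovers~\cite[Lemma~6]{AEPS16}, for every $c>1$ and without amplifying the family.

\begin{lem}
For the $\ell_1$ metric, Theorem~\ref{Tmain} applies with $\delta\ge0.07\,(1-1/c)^2$ for every $c>1$.
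\end{lem}

\begin{proof}
Two coordinates that differ by $u\ge0$ fall in the same interval with probability $\int_u^\infty(1-u/w)\,w\ee^{-w}\,\dd w=\ee^{-u}$. Hence $\Pr[h(x)=h(y)]=\ee^{-\|x-y\|_1}$, and we may take $p_1=\ee^{-1/c}$ and $p_2=\ee^{-1}$. Then $p_1-p_2\ge(1-1/c)/\ee$, so
$$
\delta\ge\frac{\log\ee}{4\ee(\ee-1)}\Big(1-\frac1c\Big)^2\ge0.07\,\Big(1-\frac1c\Big)^2.\qedhere
$$
\end{proof}

\section{Implementation}\label{Simpl}

The statement in~\cite{AEPS16} assumes that the hash function costs $O(d)$, while its proof evaluates $\log n$ members of $F$ on every point. We have therefore read the assumption as referring to the whole key. If a key costs $T$, our data structure has preprocessing time $O((d+T)n)$ and query time $O(T+dn^{1-\delta})$, and its keys are no longer than those of~\cite{AEPS16}.

When each member of $F$ costs $O(d)$, as in the two families above, direct evaluation gives $T=O(d\log n)$. Our space and query bounds are unchanged, since $\delta<1/2$, and both constructions take $O(dn\log n)$ preprocessing time. Under this accounting, no black-box use of $F$ can remove the logarithm.

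Call a data structure \emph{black-box} if it receives the data points and the query under opaque names, and can only draw functions from $F$, evaluate them on named points, and ask for distances between named points.

\begin{lem}
Fix $0<\gamma<1$. There are metric spaces with $(1,1/2,r,cr)$-sensitive families on which every black-box data structure with constant success probability and $O(n^{1-\gamma})$ operations per query makes $\Omega(n\log n)$ hash evaluations in preprocessing, in the worst case.
\end{lem}

\begin{proof}
Let $\MM=\{x_0,\dots,x_n\}$, with distinct points at distance $2cr$. Let $F$ be uniform on all maps $\MM\to\{0,1\}$, and let $P=\{x_1,\dots,x_n\}$. The query $x_i\in P$, given under a fresh name, must be answered with the data point $x_i$. Say that a query \emph{touches} a data point if it uses its name in an operation or outputs it. A query touches at most $Q=O(n^{1-\gamma})$ data points.

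Suppose that preprocessing makes at most $B$ evaluations, and condition on its coins and on the answers it received. Put $m=\lfloor(\gamma/2)\log n\rfloor$. Call $x_i$ \emph{light} if at most $m$ functions were evaluated on it. All but at most $B/m$ data points are light.

For light $x_i$, the event that $x_0$ agrees with $x_i$ under those functions has probability at least $2^{-m}$. Conditioned on this event, the run on query $x_0$ is distributed like the run on query $x_i$, up to the moment when $x_i$ is first touched. Thus
$$
\Pr[\text{query $x_i$ touches $x_i$}]\le2^m\Pr[\text{query $x_0$ touches $x_i$}].
$$
The right-hand sides sum to at most $2^mQ$. So the success probability, averaged over $i$, is at most $B/(mn)+2^mQ/n$. The second term is $o(1)$, hence $B=\Omega(mn)$.
\end{proof}

\section{Conclusion}

The linear-space bound of~\cite{AEPS16} does not require a search procedure on the Hamming cube. With slightly shorter keys, both the number of buckets and the expected number of far candidates are $O(n^{1-\delta})$, and two nested scans answer the query.

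We have made no experiments, and exploring a Hamming ball may well be faster in practice. It would be interesting to determine the best query exponent that a black-box data structure can achieve in linear space, as a function of $p_1$ and $p_2$.

\end{document}
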